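# Truncated minimal residual methods with nearly logarithmic memory and the field-of-values rate of full GMRES

Claude

*Autonomous unpublished manuscript*

## Abstract

A new truncation scheme for methods of Eirola–Nevanlinna (EN) and generalized conjugate residual (GCR) type is introduced. Instead of the most recent directions, it keeps exponentially weighted sums of past preconditioned residuals and steps. The method is deterministic and transpose-free, and its residual norms never increase. Suppose that the field of values of the preconditioned matrix lies in a compact convex set that excludes the origin and has optimal convergence factor $e^{-g}$, where $g\le 1/2$. For every fixed $\varepsilon\in(0,1/2]$, it is shown that $O(\log(1/g)\log\log(4/g))$ vectors suffice to obtain $\|r_k\|\le C(\varepsilon)e^{-(1-\varepsilon)gk}\|r_0\|$ in exact arithmetic. The estimate persists under small variations of the preconditioner. An adaptive version, with slightly more memory, needs no information about the set. In contrast, on sectorial matrices with field-of-values condition number $\kappa$, ORTHOMIN($m$) and truncated EN($m$) can need on the order of $\kappa/m$ steps per digit, if $m\ge2$ and $\kappa/m^3$ is large.

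## 1. Introduction

Minimal residual methods for a nonsingular nonsymmetric system $Ax=b$ store one or two new vectors in every step, and in general no short recurrence produces the same iterates [9]. They are therefore restarted or truncated. It is natural to ask how much must be stored to retain the convergence guarantee of the full method.

Meier Yang and Gallivan [13] studied restarting and truncation for their family of EN-like methods. In their experiments, keeping the last $m$ updates was very effective for one problem and inferior to restarting for others. They proved convergence for one truncated method, tSEN($m$), and left the design of better truncation schemes open.

Their result [13, Theorem 11], like the classical one for ORTHOMIN [8], assumes that the symmetric part of the preconditioned matrix $B=AH_0$ is positive definite. Let $\kappa$ be the ratio of $\|B\|$ to the smallest eigenvalue of that part. The a priori content of these estimates does not improve with $m$, and it gives between $O(\kappa)$ and $O(\kappa^2)$ steps per digit.

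Full GMRES [19] has a much better guarantee. Let the field of values $W(B)=\{x^HBx:\|x\|=1\}$ lie in a compact convex set $\Omega$ with $0\notin\Omega$. Let $g$ be the value at $0$ of the Green function of the exterior of $\Omega$ with pole at infinity. Beckermann [2] proved

$$\|r_k\|\le 3e^{-gk}\|r_0\|. \tag{1}$$

This gives between $O(\sqrt\kappa)$ and $O(\kappa)$ steps per digit, depending on the shape of $\Omega$. No Krylov method has a better rate on the whole class $W(B)\subset\Omega$.

In this paper, two kinds of truncation are considered:

- (i) truncation by averaging, a new scheme, which for $g\le1/2$ attains any fixed fraction less than one of the exponent in (1), with a number of vectors that is nearly logarithmic in $1/g$;
- (ii) truncation by a sliding window, as in ORTHOMIN($m$) and tEN($m$), which cannot do so with polylogarithmic memory, even if $W(B)$ lies in a narrow sector.

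The weights of the averages are fixed in advance and serve for all shapes of $\Omega$. The convergence proof uses only orthogonality relations, so it also covers additional search directions and varying preconditioners. All results concern exact arithmetic. The comparison is with the bound (1), not with the GMRES residuals of an individual system, which can be much smaller.

## 2. Two families of truncated methods

### 2.1. Sliding windows

Let $H_0$ be a preconditioner and $E_0=I-AH_0$. In terms of residuals, ORTHOMIN [8] and the truncated form of the EN method [7,13,21] are as follows.

**Algorithm 1** (*ORTHOMIN($m$) and tEN($m$)*).

Initialization: $x_0$ arbitrary, $r_0=b-Ax_0$.

For $k=0,1,\dots$:

$$
\begin{aligned}
\Pi_k&=I-\sum_{i=\max(0,k-m)}^{k-1}c_ic_i^H\\
t_k&=r_k\ \text{ (ORTHOMIN)},\qquad t_k=\Pi_kE_0r_k\ \text{ (tEN)}\\
c_k&=\Pi_kAH_0t_k/\|\Pi_kAH_0t_k\|\\
r_{k+1}&=t_k-c_kc_k^Ht_k
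\end{aligned}
$$

end

### 2.2. Averages

Choose integers $J\ge2$ and $\ell\ge1$, put $m=\ell J$, and define

$$a_i=\exp\left(-2^{\,1-(i-1)/\ell}\right),\qquad i=1,\dots,m. \tag{2}$$

The associated time scales range from $1/2$ to about $2^{J-1}$, with $\ell$ of them in each octave.

**Algorithm 2** (*averaged GCR, aGCR($J,\ell$)*).

Initialization: $x_0$ arbitrary, $r_0=b-Ax_0$, $u_{-1}^{(i)}=y_0^{(i)}=0$.

For $k=0,1,\dots$:

$$
\begin{aligned}
p_k&=H_0r_k,\qquad q_k=Ap_k\\
u_k^{(i)}&=p_k+a_iu_{k-1}^{(i)},\qquad i=1,\dots,m\\
\mathcal S_k&=\operatorname{span}\{p_k,\ x_k-x_0,\ u_k^{(i)},\ y_k^{(i)}:\ i=1,\dots,m\}\\
s_k&=\arg\min_{s\in\mathcal S_k}\|r_k-As\|\\
x_{k+1}&=x_k+s_k,\qquad r_{k+1}=r_k-As_k\\
y_{k+1}^{(i)}&=s_k+a_iy_k^{(i)},\qquad i=1,\dots,m
\end{aligned}
$$

end

Since $A$ is nonsingular, $s_k$ exists and is unique, and $\|r_{k+1}\|\le\|r_k\|$. The convergence theorems below remain valid if $\mathcal S_k$ is enlarged in any way.

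### 2.3. An adaptive version

The parameters can be removed by occasional restarts.

**Algorithm 3** (*adaptive aGCR*).

For $j=2,3,\dots$:

perform $2^j$ steps of aGCR($j,\lceil\log^2j\rceil$), starting from the current iterate

end

## 3. Efficiency considerations

The images under $A$ of the $2m+2$ vectors spanning $\mathcal S_k$ obey the same recurrences as the vectors themselves. Each step therefore needs one product with $A$ and one with $H_0$, and $4m+O(1)$ vectors are stored.

Each image is updated by a scaling and the addition of $q_k$ or $As_{k-1}$. Hence their Gram matrix can be updated with $O(m)$ inner products. For a system of order $n$, the additional work is $O(mn+m^3)$ per step, and $O(m^2)$ scalars are stored. At step $k$, Algorithm 3 has $m=O(\log k\,(\log\log k)^2)$.

Table 1 summarizes the results of Sections 5 and 7 for the sectors

$$\Sigma(\theta,\mu,L)=\{\lambda:\ |\arg\lambda|\le\theta,\ \operatorname{Re}\lambda\ge\mu,\ |\lambda|\le L\}.$$

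For these sets we write $\kappa=L/\mu>1$ and $\alpha=\pi/(2\pi-2\theta)$.

**Table 1.** Worst-case behavior on $\Sigma(\theta,\mu,L)$ for fixed $0<\theta\le\pi/4$

| Method | Vectors | Steps per digit |
|---|---|---|
| Full GMRES | $O(k)$ at step $k$ | $O(\kappa^\alpha)$ |
| ORTHOMIN($m$), tEN($m$), $2\le m\le c\kappa^{1/3}$ | $O(m)$ | at least $c\kappa/m$ |
| aGCR | $O(\log\kappa\log\log\kappa)$ | $O(\kappa^\alpha)$ |

## 4. Relationships between methods

A step of Algorithm 2 has the same form as an EN step. Only the retained space is different.

**Lemma 1.** *Let the columns of $U_k$ be a basis of $\mathcal S_k$ such that $C_k=AU_k$ has orthonormal columns, and let $H_{k+1}=H_0+U_kC_k^HE_0$. Then*

$$I-AH_{k+1}=(I-C_kC_k^H)E_0,\qquad x_{k+1}=x_k+H_{k+1}r_k.$$

**Proof.** The first identity follows by multiplication. Since $r_k-E_0r_k=q_k$ lies in the range of $C_k$, we have $(I-C_kC_k^H)E_0r_k=(I-C_kC_k^H)r_k=r_{k+1}$. This gives the second identity. ∎

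If $\mathcal S_k$ is enlarged to the span of $p_0,\dots,p_k$, one obtains full GCR. Other ways of retaining old information are used in GCROT [4] and LGMRES [1]. We know of no estimate comparable to (1) for these methods with small memory.

Semi-iterative methods attain the factor $e^{-g}$ when $\Omega$ is known [6,17], and adaptive methods such as [12] try to estimate a suitable set. Sketched GMRES [14] follows the GMRES residuals up to a constant factor, but it uses randomness and a reduced problem with on the order of $k^2$ entries.

For convex minimization, it is known that a search over a few accumulated directions can give optimal rates. This goes back to Nemirovski and Yudin [15] and was made systematic by Drori and Taylor [5]. Lemma 4 below is a nonsymmetric counterpart, written in the frequency domain in the manner of [11]. The positivity property of the conformal map that we use also underlies [2]. Our rational approximation uses Walsh's contour integral [22] and geometrically clustered poles, an idea due to Newman [16].

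## 5. Convergence theory

### 5.1. Main result

We call $\Omega\subset\mathbb C$ *admissible* if it is compact and convex, has more than one point, and does not contain $0$. We write $\mu=\operatorname{dist}(0,\Omega)$, define $g$ as in the introduction, and put $\gamma=e^{-g}$.

With a view to Section 6, we let $p_k$ in Algorithm 2 be any vector that satisfies (3) below. For $p_k=H_0r_k$ and $B=AH_0$, the left side of (3) is zero.

**Theorem 2.** *For every $\varepsilon\in(0,1/2]$ there is a constant $C$, depending only on $\varepsilon$, with the following property. Assume that $\ell\ge C\log J$, that $\Omega$ is admissible with $2^{-J}\le g\le1/2$, and that $W(B)\subset\Omega$. Assume also that*

$$\|Ap_k-Br_k\|\le\frac{\mu}{C}\|r_k\|,\qquad k=0,1,\dots. \tag{3}$$

*Then Algorithm 2 satisfies*

$$\|r_k\|\le Ce^{-(1-\varepsilon)gk}\|r_0\|,\qquad k=0,1,\dots. \tag{4}$$

If $g>1/2$, one can replace $\Omega$ by the larger convex set bounded by a suitable level curve of its Green function, and use the theorem with $g=1/2$.

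The exponent $g$ cannot be exceeded. By the Bernstein–Walsh inequality [22], every polynomial $p$ of degree at most $k$ with $p(0)=1$ satisfies $\max_\Omega|p|\ge e^{-gk}$. For a normal matrix, the worst-case relative GMRES residual equals the minimum over such $p$ of $\max|p|$ on the spectrum [10]. Taking spectra that are dense enough in $\Omega$ shows that no Krylov method has a uniform bound with a larger exponent.

The next lemma gives the upper bounds in Table 1.

**Lemma 3.** *For $\Omega=\Sigma(\theta,\mu,L)$ with $0\le\theta\le\pi/2$, we have $g\ge\kappa^{-\alpha}/6$.*

**Proof.** The Green function $G$ is at least $\log2$ on $|\lambda|=2L$. The function $(-\lambda/2L)^\alpha$ maps $\{|\lambda|<2L,\ |\arg\lambda|>\theta\}$ onto the right half of the unit disk. There the semicircle has harmonic measure $(4/\pi)\arctan r\ge r$ at the point $r\in(0,1)$. Hence $G(-\mu)\ge(2\kappa)^{-\alpha}\log2$. Harnack's inequality in $\operatorname{Re}\lambda<\mu$ gives $G(0)\ge G(-\mu)/2$, and $\alpha\le1$. ∎

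The proof of Theorem 2 has three parts. We first show that a certain pair of rational functions certifies convergence. The conformal map of $\Omega$ then supplies an ideal pair, which in general is not rational. Finally, we make this pair rational without losing its positivity.

### 5.2. An inequality for the residuals

Let $\mathcal R$ be the complex span of $1$ and the functions $1/(1-a_iz)$. It consists of the rational functions that are bounded at infinity and have at most simple poles, located at the points $1/a_i$.

**Lemma 4.** *Let $\varrho>1$, and let $f(z)=\sum f_kz^k$ and $h(z)$ belong to $\mathcal R$ and have no poles in $|z|\le\varrho$. Assume that*

$$\operatorname{Re}\,[(1-z)f(z)+\lambda zh(z)]\ge\delta>0\qquad\text{for }|z|=\varrho,\ \lambda\in W(B),$$

*and that $e_k=q_k-Br_k$ satisfies $\|e_k\|\max_{|z|=\varrho}|zh(z)|\le\frac\delta2\|r_k\|$ for all $k$. Then, for every $K$,*

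$$\frac\delta2\sum_{k=0}^K\varrho^{2k}\|r_k\|^2\le\Big|\sum_{k=0}^Kf_k\varrho^{2k}\|r_k\|^2\Big|. \tag{5}$$

**Proof.** For $k\ge1$, the residual $r_k$ is orthogonal to $A\mathcal S_{k-1}$. The space $\mathcal S_{k-1}$ contains $p_{k-1}$, $u_{k-1}^{(i)}$, $s_{k-1}$, $y_k^{(i)}$ and $x_k-x_0$. In particular, $r_k^Hr_0=\|r_k\|^2$.

Put $R(z)=\sum_{k\le K}r_kz^k$ and $E(z)=\sum_{k\le K}e_kz^k$, and consider

$$Y(z)=f(z)\big((1-z)R(z)-r_0\big)+zh(z)\big(BR(z)+E(z)\big).$$

We have $Y(0)=0$. Let $1\le k\le K$. The $k$th Taylor coefficient of the first term is $-As_{k-1}$ if $f=1$, and $-Ay_k^{(i)}$ if $f=1/(1-a_iz)$. For the same choices of $h$, the coefficient of the second term is $Ap_{k-1}$ or $Au_{k-1}^{(i)}$. By linearity, the $k$th coefficient of $Y$ is orthogonal to $r_k$.

By Parseval's identity, the mean of $R^HY$ over $|z|=\varrho$ vanishes. Thus

$$\operatorname{mean}\,R^H\big((1-z)fI+zhB\big)R+\operatorname{mean}\,zh\,R^HE=\sum_{k\le K}f_k\varrho^{2k}\|r_k\|^2.$$

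Let $X=\sum_{k\le K}\varrho^{2k}\|r_k\|^2$. Every Rayleigh quotient of $B$ lies in $W(B)$, so the first mean has real part at least $\delta X$. The second has modulus at most $\delta X/2$ by the Cauchy–Schwarz inequality. ∎

### 5.3. The conformal map

Let $\psi$ map $|w|>1$ conformally onto the exterior of $\Omega$, with $\psi(\infty)=\infty$ and $\psi(1/\gamma)=0$. For $|\zeta|<1$ and $w=1/\zeta$, define

$$U(\zeta)=\frac{\psi(w)}{w\psi'(w)},\qquad V(\zeta)=-\frac1{w\psi'(w)},\qquad\Phi_\lambda=U+\lambda V.$$

Then $U(\gamma)=0$, $V(0)=0$ and $\Phi_\lambda(0)=1$. The set $\Omega$ is convex, and hence starlike about each of its points. The classical criteria for exterior maps [18, Chapter 2] therefore give

$$\operatorname{Re}\Phi_\lambda>0\quad(\lambda\in\Omega),\qquad\operatorname{Re}P>0,\quad\text{where }P=\frac{\zeta V'}V=1+\frac{w\psi''}{\psi'}. \tag{6}$$

For a function $F$ on the unit disk, write $F^\flat(\xi)=F\big((1-\xi)/(1+\xi)\big)$ for $\operatorname{Re}\xi>0$. Put $\phi_\lambda=\operatorname{Re}\Phi_\lambda^\flat$. The Schwarz–Pick inequality gives $|(\Phi_\lambda^\flat)'(\xi)|\le\phi_\lambda(\xi)/\xi$ for $\xi>0$. By integration, for $\xi,\xi'>0$ and $Q=\max(\xi/\xi',\xi'/\xi)$,

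$$\phi_\lambda(\xi')\le Q\phi_\lambda(\xi),\qquad|\Phi_\lambda^\flat(\xi')-\Phi_\lambda^\flat(\xi)|\le(Q-1)\phi_\lambda(\xi). \tag{7}$$

Harnack's inequality gives

$$\phi_\lambda(\xi e^{i\vartheta})\ge\tfrac12\phi_\lambda(\xi)\cos\vartheta,\qquad|\vartheta|<\pi/2. \tag{8}$$

The point $\zeta=\gamma$ corresponds to $\xi_*=\tanh(g/2)$, and $g/3\le\xi_*\le g/2$ when $g\le1/2$.

**Lemma 5.** *Assume that $g\le1/2$, and put $M(\xi)=\max(1,\xi,\xi_*/\xi)^2$. Then, for $\xi>0$,*

$$\mu|V^\flat(\xi)|\le2gM(\xi),\qquad|U^\flat(\xi)|\le3(\xi+g)M(\xi). \tag{9}$$

*There is an absolute constant $C_0$ such that, for real $\tau$ and $\lambda\in\Omega$,*

$$|\lambda V^\flat(e^\tau)|\le C_0|\tau|e^{3|\tau|},\qquad|U^\flat(\xi_*e^\tau)|\le C_0g|\tau|e^{3|\tau|}. \tag{10}$$

**Proof.** Since $P(0)=1$, (6) implies $(1-r)/(1+r)\le\operatorname{Re}P\le|P|\le(1+r)/(1-r)$ on $|\zeta|=r$. Along each radius, therefore, $|V|$ and $|V|(1+r)^2/r$ increase, while $|V|(1-r)^2/r$ decreases.

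The curve $\psi((1,1/\gamma])$ joins $\Omega$ to $0$, so

$$\mu\le\int_1^{1/\gamma}\frac{dw}{w|V(1/w)|}\le\frac g{|V(\gamma)|}.$$

Consequently $\mu|V^\flat(\xi)|\le g$ for $\xi_*\le\xi\le1$. Since $\zeta/(1-\zeta)^2=(1-\xi^2)/(4\xi^2)$, we also get $\mu|V^\flat(\xi)|\le2g(\xi_*/\xi)^2$ for $\xi<\xi_*$. Moreover, $\mu|V'(0)|\le g(1+\gamma)^2/\gamma\le8g$, and so

$$\mu|V^\flat(e^\tau)|\le2g(e^{2|\tau|}-1). \tag{11}$$

These estimates prove the first part of (9).

Choose $\lambda_0\in\Omega$ with $|\lambda_0|=\mu$. Then $|\Phi_{\lambda_0}^\flat(\xi_*)|=\mu|V(\gamma)|\le g$, and (7) yields $|\Phi_{\lambda_0}^\flat(\xi)|\le g\max(\xi/\xi_*,\xi_*/\xi)$. The second part of (9) follows from $U=\Phi_{\lambda_0}-\lambda_0V$.

The first part of (10) follows from (7), (11) and the identity

$$\lambda V=(\Phi_\lambda-1)-(\Phi_{\lambda_0}-1)+\lambda_0V.$$

For $|\tau|\ge1$, the second part follows from (9). For $|\tau|\le1$, we have $\xi=\xi_*e^\tau<0.7$. Differentiation gives $\zeta U'=UP-1$, and hence

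$$\Big|\frac d{d\tau}U^\flat(\xi_*e^\tau)\Big|\le\frac{2(|U^\flat(\xi)|+\xi)}{1-\xi^2}.$$

By (9), this is at most an absolute constant times $g$. Since $U^\flat(\xi_*)=0$, the claim follows. ∎

### 5.4. Rational approximation that preserves positivity

For the rest of Section 5, the constants in $\lesssim$ and $\asymp$, and the positive constants $c$, depend only on $\varepsilon$. Put $\varrho=e^{(1-\varepsilon)g}$ and $\Delta=\{|z|\le\varrho\}$.

**Lemma 6.** *Assume that $2^{-J}\le g\le1/2$ and that $\ell/\log J$ is sufficiently large, depending only on $\varepsilon$. Then there are $f,h\in\mathcal R$ without poles in $\Delta$ such that, for $|z|=\varrho$, $\lambda\in\Omega$ and $k\ge0$,*

$$\operatorname{Re}\,[(1-z)f+\lambda zh]\ge\frac{\varepsilon g}{20},\qquad\mu|zh|\lesssim g,\qquad\Big|\sum_{j\le k}f_j\varrho^j\Big|\lesssim1+gk. \tag{12}$$

**Proof.** *Step 1: smoothing.* Let $0<\sigma\le\varepsilon/4$, to be fixed shortly, and put

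$$\eta=\frac\sigma J,\qquad\chi(\tau)=\frac{e^{-\tau^2/(2\sigma^2)}}{\sigma\sqrt{2\pi}},$$

$$\Lambda(z)=(1-\eta)\big[\log(1-\gamma z)-\log(1+(1-\sigma)\gamma z)\big],$$

with principal logarithms. For $F=U,V,\Phi_\lambda$, define

$$\widetilde F(z)=\int_{\mathbb R}F^\flat(e^\tau)\,\chi(\tau-\Lambda(z))\,d\tau. \tag{13}$$

By (9), these functions are analytic wherever $\Lambda$ is. Clearly $\widetilde\Phi_\lambda=\widetilde U+\lambda\widetilde V$.

We have $\Lambda(0)=0$. Since $\xi_*\ge2^{-J}/3$, we also have $|\Lambda(1)-\log\xi_*|\le3\sigma$. Thus (10) gives an absolute constant $C_1\ge1$ with

$$|\lambda\widetilde V(0)|\le C_1\sigma\quad(\lambda\in\Omega),\qquad|\widetilde U(1)|\le C_1\sigma g. \tag{14}$$

We now fix $\sigma=\varepsilon/(100C_1)$.

Put $d(z)=|1-\gamma z|$, and consider the keyhole domain

$$D=\{z:\ |\gamma z|<1+\sigma,\ d(z)>\sigma g\}\setminus[1/\gamma,\infty).$$

It contains $\Delta$. Its positively oriented boundary $\Gamma$ consists of a large circle, a small circle and the two sides of a slit. Inspection of these pieces gives, for $t\in\Gamma$ and $z\in\Delta$,

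$$|t|-\varrho\asymp|1-t|\asymp d(t),\qquad|t-z|\gtrsim d(t)+d(z),\qquad\int_\Gamma\frac{|dt|}{d(t)}\lesssim J. \tag{15}$$

Also $|1-z|\lesssim d(z)$ on $\Delta$, and $|1-z|\asymp d(z)$ on $|z|=\varrho$.

On $D\cup\Gamma$ we have $g\lesssim d\lesssim1$. Hence $d^\eta\asymp1$ and $e^{\operatorname{Re}\Lambda}\asymp d$. Moreover, $\operatorname{Im}\Lambda$ is bounded, so $|\chi(\tau-\Lambda)|\lesssim\chi(\tau-\operatorname{Re}\Lambda)$. The kernel in (13) has integral one. Therefore (7) and (9) imply

$$|\widetilde U|\lesssim d,\qquad\mu|\widetilde V|\lesssim g,\qquad|\widetilde\Phi_\lambda-\Phi_\lambda^\flat(d)|\lesssim\phi_\lambda(d)\qquad\text{on }D\cup\Gamma. \tag{16}$$

For $|\gamma z|<1$, we have $|\operatorname{Im}\Lambda(z)|<(1-\eta)\pi/2$ and

$$\widetilde\Phi_\lambda(z)=\int_{\mathbb R}\Phi_\lambda^\flat(e^{\tau+\Lambda(z)})\chi(\tau)\,d\tau.$$

Indeed, both sides are analytic and agree for real $z$. So $\operatorname{Re}\widetilde\Phi_\lambda>0$ in this disk, and $\operatorname{Re}\widetilde\Phi_\lambda(0)\ge\int e^{-|\tau|}\chi(\tau)\,d\tau\ge1/2$. Harnack's inequality and (7)–(8) now give two lower bounds on $\Delta$:

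$$\operatorname{Re}\widetilde\Phi_\lambda\ge\tfrac12\tanh(\varepsilon g/2)\ge\frac{\varepsilon g}5,\qquad\operatorname{Re}\widetilde\Phi_\lambda\gtrsim\frac{\phi_\lambda(d)}J. \tag{17}$$

*Step 2: a linear approximation operator.* For $t\in\Gamma$, put $\hat d(t)=\min(d(t),\sigma)$ and $y(t)=\max(2g,\hat d(t))$. Both are comparable to $d(t)$. They are constant on each circle and agree on the two sides of the slit.

Since $2^{1-J}\le y(t)\le1$, exactly $\ell$ of the weights (2) satisfy $y(t)<-\log a\le2y(t)$. Each of them satisfies

$$1-a\varrho\asymp1-a\asymp d(t),\qquad|1-at|\lesssim d(t),\qquad|1-az|\gtrsim d(t)+d(z)\quad(z\in\Delta).$$

Call the largest of these weights $a_*$, and define

$$\omega_t(z)=\frac{z(1-z)}{1-a_*z}\prod_{a\ne a_*}\frac{z/\varrho-a\varrho}{1-az},$$

where the product runs over the other $\ell-1$. All zeros of $\omega_t$ lie in $\Delta$, and all poles lie outside.

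Each factor of the product has modulus at most one on $\Delta$. At $z=t$, its squared modulus is

$$1+\frac{(|t/\varrho|^2-1)(1-a^2\varrho^2)}{|1-at|^2}\ge1+c.$$

Together with (15), this gives

$$\Big|\frac{\omega_t(z)}{\omega_t(t)(t-z)}\Big|\lesssim\frac{e^{-c\ell}d(z)}{(d(t)+d(z))^2}\le\frac{e^{-c\ell}}{d(t)}\min\Big(\frac{d(z)}{d(t)},\frac{d(t)}{d(z)}\Big),\qquad z\in\Delta. \tag{18}$$

Here $1/\omega_t(t)$ is read as zero if $t$ is a pole. Define

$$\widehat F(z)=\frac1{2\pi i}\int_\Gamma\widetilde F(t)\Big(1-\frac{\omega_t(z)}{\omega_t(t)}\Big)\frac{dt}{t-z}.$$

As a function of $z$, the kernel belongs to $\mathcal R$ and has no poles in $\Delta$. The same is therefore true of $\widehat F$. By Cauchy's formula,

$$\widetilde F(z)-\widehat F(z)=\frac1{2\pi i}\int_\Gamma\widetilde F(t)\frac{\omega_t(z)}{\omega_t(t)}\frac{dt}{t-z},\qquad z\in\Delta. \tag{19}$$

In particular, $\widehat F=\widetilde F$ at $z=0$ and $z=1$. From (15), (16) and (18), we obtain

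$$|\widehat U-\widetilde U|\lesssim Je^{-c\ell}d,\qquad\mu|\widehat V-\widetilde V|\lesssim Je^{-c\ell}g\qquad\text{on }\Delta. \tag{20}$$

For $F=\Phi_\lambda$, we may subtract $\Phi_\lambda^\flat(\hat d(t))$ from $\widetilde F(t)$ in (19) without changing the integral. The contributions of the subtracted term on the two sides of the slit cancel. On each circle, this term and the function $\omega_t$ do not depend on $t$. The kernel is then analytic in $t$ inside the small circle, and it is analytic and $O(t^{-2})$ outside the large circle. So both circle integrals vanish.

After this subtraction, (7), (15), (16) and (18) give

$$|\widehat\Phi_\lambda(z)-\widetilde\Phi_\lambda(z)|\lesssim e^{-c\ell}\int_\Gamma\phi_\lambda(d(t))\min\Big(\frac{d(z)}{d(t)},\frac{d(t)}{d(z)}\Big)\frac{|dt|}{d(t)}\lesssim Je^{-c\ell}\phi_\lambda(d(z)).$$

Our assumption on $\ell$ makes $J^2e^{-c\ell}$ as small as we wish. By the second bound in (17), the error is then at most $\frac12\operatorname{Re}\widetilde\Phi_\lambda$. The first bound yields

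$$\operatorname{Re}(\widehat U+\lambda\widehat V)\ge\varepsilon g/10\qquad\text{on }\Delta,\quad\lambda\in\Omega. \tag{21}$$

*Step 3: restoring the zeros.* Define $f$ and $h$ by

$$(1-z)f(z)=\widehat U(z)-\widetilde U(1)+4C_1\sigma\gamma(1-z),\qquad zh(z)=\widehat V(z)-\widetilde V(0)\frac{(1-\gamma z)^2}{1-a_1z}.$$

The right sides vanish at $1$ and $0$, respectively, and are $O(z)$ at infinity. Since $a_1=e^{-2}$, we have $|1-a_1z|\ge1/2$ on $\Delta$. Hence $f,h\in\mathcal R$, and they have no poles in $\Delta$.

On $\Delta$ we have $|1-\gamma z|^2\le2\operatorname{Re}(1-\gamma z)$. By (14), the correction term in $\lambda zh$ therefore has modulus at most $4C_1\sigma\operatorname{Re}(1-\gamma z)$. Writing $\gamma(1-z)=(1-\gamma z)-(1-\gamma)$ and using (21), we find

$$\operatorname{Re}\,[(1-z)f+\lambda zh]\ge\frac{\varepsilon g}{10}-5C_1\sigma g=\frac{\varepsilon g}{20}.$$

This is the first part of (12). The second follows from (16) and (20).

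*Step 4: partial sums.* Write $f=f^*+f^{**}$, where

$$f^*=\frac{\widetilde U-\widetilde U(1)}{1-z}+4C_1\sigma\gamma,\qquad f^{**}=\frac{\widehat U-\widetilde U}{1-z}.$$

By (20), $|f^{**}|\lesssim1/J$ on $|z|=\varrho$. The $k$th Lebesgue constant of Fourier series is $O(\log(k+2))$, and $2^{-J}\le g$. Hence

$$\Big|\sum_{j\le k}f_j^{**}\varrho^j\Big|\lesssim\frac{\log(k+2)}J\lesssim1+gk.$$

By (15), (16) and the maximum principle, $|f^*|\lesssim1$ on $D\cup\Gamma$. Cauchy's formula gives

$$|f_j^*|\varrho^j\lesssim\int_\Gamma e^{-cjd(t)}|dt|\lesssim\frac1{j+1}.$$

With $x=1-1/(k+1)$, it follows that

$$\Big|\sum_{j\le k}f_j^*\varrho^j-f^*(\varrho x)\Big|\le\sum_{j\le k}\frac j{k+1}|f_j^*|\varrho^j+\sum_{j>k}|f_j^*|\varrho^jx^j\lesssim1.$$

This proves the last part of (12). ∎

### 5.5. Proof of Theorem 2

Take $f$ and $h$ from Lemma 6. If $C$ is large enough, (3) and (12) allow us to apply Lemma 4 with $\delta=\varepsilon g/20$.

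Since $1+gk\lesssim\varrho^{k/2}$, summation by parts in the last estimate of (12) gives

$$\Big|\sum_{j\le k}f_j\varrho^{2j}\Big|\lesssim\varrho^{3k/2}.$$

Fix $K$, put $n_k=\|r_k\|^2$ for $k\le K$, and put $n_{K+1}=0$. This sequence is nonincreasing. A second summation by parts turns (5) into

$$g\sum_{k\le K}\varrho^{2k}n_k\lesssim\sum_{k\le K}\varrho^{3k/2}(n_k-n_{k+1})\lesssim n_0+g\sum_{k\le K}\varrho^{3k/2}n_k.$$

Choose $C'=C'(\varepsilon)$ so large that the terms on the right with $k>C'/g$ can be absorbed into half of the left side. The remaining terms total $\lesssim n_0$. Hence $g\sum_{k\le K}\varrho^{2k}n_k\lesssim n_0$.

Since $n_k\ge n_K$ and $\varrho^2-1\asymp g$, we obtain $(\varrho^{2K+2}-1)n_K\lesssim n_0$. Adding $n_K\le n_0$ gives (4). ∎

## 6. Preconditioning

### 6.1. Varying preconditioners

Condition (3) allows $p_k$ to depend nonlinearly on $r_k$, and to do so differently in every step. This is the situation when $H_0r_k$ is approximated by an inner iteration, as in GMRESR [20]. Since $\mathcal S_k$ may be enlarged, Theorem 2 also applies to the untruncated outer iteration.

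The tolerance in (3) is optimal up to the constant. Let $\Omega=W(B)$, and choose a unit vector $r_0$ with $r_0^HBr_0=\lambda_0$ and $|\lambda_0|=\mu$. The choice $Ap_k=Br_0-\lambda_0r_0$ has error $\mu$ and is orthogonal to $r_0$. With this choice, Algorithm 2 never moves.

### 6.2. The adaptive version

**Theorem 7.** *For every $\varepsilon\in(0,1/2]$ there is $C=C(\varepsilon)$ with the following property. If $\Omega$ is admissible with $g\le1/2$, if $W(B)\subset\Omega$, and if (3) holds, then Algorithm 3 satisfies (4).*

**Proof.** Let $C'\ge1$ be the constant of Theorem 2 for $\varepsilon/2$. That theorem applies to stage $j$ as soon as $2^j\ge1/g$ and $\log j\ge C'$. The earlier stages do not increase the residual, and their total length is at most a constant depending on $\varepsilon$ times $1/g$.

By step $k$, at most $1+\log_2(1+gk)$ later stages have begun. Therefore

$$\|r_k\|\le C''(C')^{1+\log_2(1+gk)}e^{-(1-\varepsilon/2)gk}\|r_0\|,$$

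where $C''$ depends only on $\varepsilon$. The prefactor grows polynomially in $gk$, so it is at most a constant times $e^{\varepsilon gk/2}$. ∎

Algorithm 3 depends on neither $\Omega$ nor $\varepsilon$. A single method thus satisfies all these estimates simultaneously.

## 7. Slow examples for sliding windows

We now show that the long-term information in the averages cannot be replaced by a short window. The notation in the proof is local to this section.

**Theorem 8.** *For every $\theta\in(0,\pi/4]$ there is $C=C(\theta)$ with the following property. Let $m\ge2$, $\kappa\ge Cm^3$ and $H_0=I$. For each of ORTHOMIN($m$) and tEN($m$), there are a real matrix $A$ of order at most $4m+6$ with $W(A)\subset\Sigma(\theta,3/\kappa,3)$ and a residual $r_0\ne0$ such that*

$$\|r_k\|\ge\tfrac12(1-Cm/\kappa)^k\|r_0\|,\qquad k=0,1,\dots.$$

**Proof.** Put

$$N=2m+2,\qquad\nu=\frac{\sin\theta}8,\qquad\beta=\frac{\nu^2}N,\qquad\tau=\frac{576N}{\nu^4\kappa},\qquad\rho=1-\tau.$$

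If $C$ is large, then $\tau\le\nu^3/(8N^2)$ and $\tau\le Cm/\kappa$.

*Step 1: a periodic sequence of directions.* Let $S$ be the orthogonal matrix of order $N$ with $Se_j=e_{j+1}$ for $0\le j<N-1$ and $Se_{N-1}=-e_0$. Then $S^N=-I$ and $\|(I-S)^{-1}\|\le N/2$. Put

$$T=\sum_{|j|<N/2}(\rho^{|j|}-\rho^{N/2})S^j.$$

Taking second differences and using $S^{N/2}+S^{-N/2}=0$, we get

$$G:=\frac{(2I-S-S^{-1})T}{2\tau}=I-\frac\tau2\sum_{0<|j|<N/2}\rho^{|j|-1}S^j.$$

Thus $\|G-I\|\le\tau N/2$, and the spectrum of the symmetric matrix $T/(2\tau)$ lies in $[1/8,N^2/2]$.

Give $\mathbb R\oplus\mathbb R^N$ the inner product with matrix $\operatorname{diag}(\rho^{N/2},T)$. The matrices in the theorem are obtained by passing to an orthonormal basis. The vectors $v_k=(1,S^ke_0)$ satisfy

$$\langle v_j,v_k\rangle=\rho^{|j-k|}\qquad\text{for }|j-k|\le m+1.$$

Hence the nonzero vectors $w_k=v_k-\rho v_{k+1}$ satisfy

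$$v_j\perp w_k\quad(1\le j-k\le m+1),\qquad w_j\perp w_k\quad(1\le j-k\le m). \tag{22}$$

Let $D=I-e_0e_0^T$, and define

$$B_1=(I-\rho S)\big(\beta I+(I-S^{-1})D\big),\qquad B=\frac{\nu^2}{16}\,(\beta\tau\oplus B_1).$$

With $\delta_k=0$ if $N$ divides $k$ and $\delta_k=1$ otherwise, we have

$$Bv_k=\frac{\nu^2}{16}\big((\beta+\delta_k)w_k-\delta_kw_{k-1}\big). \tag{23}$$

*Step 2: the field of values of $B$.* In this step, norms on $\mathbb C^N$ are Euclidean. We have $TB_1=2\tau GKM$, where

$$K=(I-\rho S)(I-S)^{-1},\qquad M=\beta(I-S^{-1})^{-1}+D.$$

Here $\|GK-I\|\le2\tau N$ and $\|M\|\le2$. Moreover, $(I-S^{-1})^{-1}=\frac12I+Z$, where $Z$ is real and skew-symmetric with off-diagonal entries $\pm\frac12$.

For $x\in\mathbb C^N$, put $Q=\operatorname{Re}x^HMx=\frac\beta2\|x\|^2+\|Dx\|^2$. Then

$$|\operatorname{Im}x^HMx|\le\beta\Big(\frac N2\|Dx\|^2+\sqrt N\,\|x\|\|Dx\|\Big)\le\nu Q,$$

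$$|x^H(GK-I)Mx|\le4\tau N\|x\|^2\le\nu Q.$$

The ratio $2\tau Q/(x^HTx)$ lies in $[\beta/N^2,16]$, and $\beta/N^2\ge\beta\tau$. The field of values of an orthogonal sum is the convex hull of those of its parts. Therefore

$$W(B)\subset\{q(1+\epsilon):\ 36/\kappa\le q\le\nu^2,\ |\epsilon|\le2\nu\}\subset\Sigma(\theta,3/\kappa,3). \tag{24}$$

*Step 3: ORTHOMIN($m$).* Take $A=B$ and $r_0=v_0$, and put $z_k=\rho^kv_k$. Suppose that $r_k=z_k$ and that $c_i$ is parallel to $w_i$ for $0\le i<k$. By (22) and (23), $c_k$ is parallel to $w_k$. This includes $k=0$, since $\delta_0=0$.

Now $z_k=z_{k+1}+\rho^kw_k$ is an orthogonal decomposition, so $r_{k+1}=z_{k+1}$. By induction, $\|r_k\|=\rho^k$.

*Step 4: tEN($m$).* Take

$$A=\begin{pmatrix}I&B-I\\-I&I\end{pmatrix},\qquad E_0=\begin{pmatrix}0&I-B\\I&0\end{pmatrix},\qquad r_0=\big(z_0,(I-B)^{-1}z_0\big).$$

By (24), $B=H^{1/2}(I+X)H^{1/2}$, where $H$ is the Hermitian part of $B$, $\|H\|\le2\nu^2$, and $X$ is skew-Hermitian with $\|X\|\le3\nu$. Hence $\|By\|\le2\nu(y^HHy)^{1/2}$. In particular, $\|B\|\le1/2$ and $\|A\|\le3$.

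The quadratic form of $A$ at $(x,y)$ is

$$\|x-y\|^2+y^HBy+(x-y)^HBy=Q'(1+\epsilon),\qquad|\epsilon|\le4\nu,$$

where

$$Q'=\|x-y\|^2+y^HHy\ge\|x-y\|^2+\frac{18}\kappa\|y\|^2\ge\frac6\kappa(\|x\|^2+\|y\|^2).$$

Thus $W(A)\subset\Sigma(\theta,3/\kappa,3)$.

We claim that $t_k=(z_k,z_k)$, that $c_k$ is parallel to $(w_k,0)$, and that $r_{k+1}=(z_{k+1},z_k)$. The first assertion holds for $k=0$ by the choice of $r_0$. Given the first assertion at step $k$ and the claim at earlier steps, we have $At_k=(Bz_k,0)$, and the other two follow as in Step 3.

Next, $E_0r_{k+1}=((I-B)z_k,z_{k+1})$. By (23), $(I-B)z_k-z_{k+1}$ is a combination of $w_k$ and $w_{k-1}$, with the latter absent for $k=0$. These directions are in the window because $m\ge2$, and $z_{k+1}$ is orthogonal to the window by (22). Hence $t_{k+1}=(z_{k+1},z_{k+1})$, which completes the induction.

Finally, $\|r_0\|\le\sqrt5$ and $\|r_k\|\ge\sqrt2\rho^k$ for $k\ge1$. ∎

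For polylogarithmic $m$ and small fixed $\theta$, sliding windows can therefore need nearly $\kappa$ steps per digit. Algorithm 2 needs $O(\kappa^\alpha)$ steps on the same class, with $\alpha$ close to $1/2$.

## 8. Conclusions and future work

When the field of values excludes the origin and $g\le1/2$, nearly logarithmic memory suffices to retain any fixed fraction less than one of the worst-case convergence exponent of full GMRES. The stored vectors are averages over geometrically spaced time scales. The same amount of memory spent on the most recent directions, as in ORTHOMIN or tEN, does not suffice.

Several questions remain. The constants in our proof are large, and we report no numerical experiments. The averages can be nearly linearly dependent, so a stable implementation and a rounding error analysis are needed. We do not know whether the factor $\log\log(4/g)$ can be removed, or whether Theorem 8 extends to tSEN($m$). Finally, some assumption beyond good conditioning is unavoidable for transpose-free methods [3], but it would be useful to replace the convex set $\Omega$ by sets that also allow indefinite problems.

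## References

[1] A. Baker, E. Jessup and T. Manteuffel, A technique for accelerating the convergence of restarted GMRES, *SIAM J. Matrix Anal. Appl.* 26 (2005) 962–984.

[2] B. Beckermann, Image numérique, GMRES et polynômes de Faber, *C. R. Math. Acad. Sci. Paris* 340 (2005) 855–860.

[3] M. Dereziński, E. Epperly and R. Meyer, The matrix-vector complexity of $Ax=b$, arXiv:2602.04842 (2026).

[4] E. de Sturler, Truncation strategies for optimal Krylov subspace methods, *SIAM J. Numer. Anal.* 36 (1999) 864–889.

[5] Y. Drori and A. Taylor, Efficient first-order methods for convex minimization: a constructive approach, *Math. Program.* 184 (2020) 183–220.

[6] M. Eiermann, Fields of values and iterative methods, *Linear Algebra Appl.* 180 (1993) 167–197.

[7] T. Eirola and O. Nevanlinna, Accelerating with rank-one updates, *Linear Algebra Appl.* 121 (1989) 511–520.

[8] S. Eisenstat, H. Elman and M. Schultz, Variational iterative methods for nonsymmetric systems of linear equations, *SIAM J. Numer. Anal.* 20 (1983) 345–357.

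[9] V. Faber and T. Manteuffel, Necessary and sufficient conditions for the existence of a conjugate gradient method, *SIAM J. Numer. Anal.* 21 (1984) 352–362.

[10] A. Greenbaum and L. Gurvits, Max-min properties of matrix factor norms, *SIAM J. Sci. Comput.* 15 (1994) 348–358.

[11] L. Lessard, B. Recht and A. Packard, Analysis and design of optimization algorithms via integral quadratic constraints, *SIAM J. Optim.* 26 (2016) 57–95.

[12] T. Manteuffel, Adaptive procedure for estimating parameters for the nonsymmetric Tchebychev iteration, *Numer. Math.* 31 (1978) 183–208.

[13] U. Meier Yang and K. Gallivan, A new family of preconditioned iterative solvers for nonsymmetric linear systems, *Appl. Numer. Math.* 19 (1995) 287–317.

[14] Y. Nakatsukasa and J. Tropp, Fast and accurate randomized algorithms for linear systems and eigenvalue problems, arXiv:2111.00113 (2021).

[15] A. Nemirovski and D. Yudin, *Problem Complexity and Method Efficiency in Optimization* (Wiley, New York, 1983).

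[16] D. Newman, Rational approximation to $|x|$, *Michigan Math. J.* 11 (1964) 11–14.

[17] W. Niethammer and R. Varga, The analysis of $k$-step iterative methods for linear systems from summability theory, *Numer. Math.* 41 (1983) 177–206.

[18] C. Pommerenke, *Univalent Functions* (Vandenhoeck & Ruprecht, Göttingen, 1975).

[19] Y. Saad and M. Schultz, GMRES: a generalized minimal residual algorithm for solving nonsymmetric linear systems, *SIAM J. Sci. Statist. Comput.* 7 (1986) 856–869.

[20] H. van der Vorst and C. Vuik, GMRESR: a family of nested GMRES methods, *Numer. Linear Algebra Appl.* 1 (1994) 369–386.

[21] C. Vuik and H. van der Vorst, A comparison of some GMRES-like methods, *Linear Algebra Appl.* 160 (1992) 131–162.

[22] J. Walsh, *Interpolation and Approximation by Rational Functions in the Complex Domain* (American Mathematical Society, Providence, RI, 5th ed., 1969).
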